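\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\N{\mathcal N}
\def\eps{\varepsilon}
\def\hs{\hat\sigma}
\def\op{\mathrm{op}}
\def\Id{\mathrm{Id}}
\def\Lr{L^*_{\mathrm{ridge}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{What Should a Student Network Copy, and What Should It Average?\\
The Approximation Error at Polynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
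How well can a ``student'' with $n$ hidden neurons approximate a ``teacher'' with $k>n$ hidden neurons?
We answer this question for Gaussian inputs in high dimension $d$ and random teachers of any polynomial width.
Let $b_1\ge b_2\ge\dots$ be the magnitudes of the teacher's outgoing weights and $\hs_m$ the Hermite coefficients of the activation function.
For $d^{\ell-1}\ll n\ll d^{\ell}$, with polylogarithmic margins, we prove that the optimal loss is
$(\sum_{m>\ell}\hs_m^2)(\sum_{j>n}b_j^2)$, up to factors $1+o(1)$ in the loss and in $n$.
This value is attained by copying the largest teacher neurons and averaging the others up to degree $\ell$.
The lower bound allows unbounded weights, biases, and a separately optimized activation function for each student neuron.
For proportional widths with equal weights, and for square-summable power-law weights, we prove for every non-polynomial activation that almost all neurons of any near-optimal student are copies.
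The main tool is an Eckart--Young theorem for random overcomplete tensors of order $m$. It holds up to rank $d^{m-1}$ divided by a polylogarithm, whereas flattening arguments stop at order $d^{\lfloor m/2\rfloor}$.
\end{abstract}

\section{Introduction}

When a network is distilled into a narrower one, part of its function is lost, however the student is trained.
\c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea \cite{simsek} asked how large this loss is and what the best student looks like.
They studied a teacher with $k$ orthonormal incoming vectors, unit outgoing weights and erf activation. They conjectured that a sufficiently narrow student should copy $n-1$ teacher neurons and use one neuron to average the rest.
They also suggested that this structure is universal, and asked what happens for non-orthogonal incoming vectors, non-unit outgoing weights and non-isotropic inputs, and how the best strategy depends on the level of compression.

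Orthogonality limits the teacher to at most $d$ neurons.
When $k\gg d$, the teacher's features are in superposition \cite{elhage}: every incoming vector is a linear combination of others.
A student might exploit these dependencies, using large weights that nearly cancel, to imitate many teacher neurons with few of its own.
For some teachers this is possible (Remark~\ref{rem:strassen}).

We determine how much a student can gain in this way when the teacher is random.
Expand each teacher neuron in Hermite polynomials, and arrange the terms in a table with one row per neuron, sorted by weight, and one column per degree.
A student of width $d^{\ell-1}\ll n\ll d^\ell$ obtains the first $n$ rows by copying and the columns of degree at most $\ell$ by averaging.
We prove that it can do no better:
\begin{equation}\label{eq:law}
L^*(n)\;\approx\;\Big(\sum_{m>\ell}\hs_m^2\Big)\Big(\sum_{j>n}b_j^2\Big).
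\end{equation}
The contributions are the following.
\begin{itemize}
\item We prove that keeping the $n$ largest terms is an asymptotically optimal rank-$n$ approximation of a weighted sum of random rank-one tensors (Theorem~\ref{thm:tensor}). The range of $n$ is optimal up to logarithmic factors.
\item We construct the counterpart of the averaging neuron in every degree. About $d^{\ell-1}$ neurons summarize arbitrarily many teacher neurons up to degree $\ell$ (Proposition~\ref{prop:average}).
\item We prove Eq.~\ref{eq:law} for general activation functions, including erf, tanh and ReLU, for general weight profiles, and for well-conditioned input covariances (Theorem~\ref{thm:main}). For power-law weights this gives the scaling law in the width together with its constant (Corollary~\ref{cor:laws}).
\item We prove that copying is necessary. Under a condition on the weight profile, almost all neurons of every near-optimal student match distinct teacher neurons in direction and amplitude (Theorem~\ref{thm:copy}).
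\item We show that ReLU students of any fixed depth save at most a polylogarithmic factor in the number of parameters (Corollary~\ref{cor:deep}).
\end{itemize}

\subsection{Related Work}

The teacher-student model with orthonormal teachers goes back to Saad and Solla \cite{saad}.
For erf, \cite{simsek} solves the case $n=1$ and identifies the best copy-average critical point for larger $n$.
Ren et al.~\cite{ren} obtain the width exponent $1-2\alpha$, up to logarithms, for SGD on teachers with weights $j^{-\alpha}$. Their teachers are orthonormal, with at most $d^c$ neurons for a small $c$.
The closest work on random teachers is by Amani et al.~\cite{amani}. They reduce the compression problem to a deterministic one when the teacher's weights have non-zero mean, the student's weights are bounded, and the teacher is much wider than the student. In that limit the student does not see individual teacher neurons.

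Classical approximation theory gives worst-case rates over function classes. Examples are Barron's upper bound \cite{barron} and Maiorov's bounds for sums of ridge functions in fixed dimension \cite{maiorov}.
We borrow the sampling argument of the former, which is due to Maurey. Like the latter, we handle unbounded weights by counting sign patterns \cite{warren}.
The thresholds $d^\ell$ are those that Ghorbani et al.~\cite{ghorbani} found for the neural tangent model, whose features are fixed at random. Our students choose their features with full knowledge of the teacher.

The reduction of shallow networks to tensors is standard \cite{gelee,mondelli}. For orthogonal components, low-rank approximation then reduces to the matrix theorem of Eckart and Young.
That theorem fails for general tensors, where a best approximation need not exist \cite{desilva}.
Lower bounds obtained by mapping a tensor linearly to a matrix cannot exceed rank $O(d^{\lfloor m/2\rfloor})$ \cite{efremenko}; see \cite{kothari} for algorithms based on such maps.
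For random components of order three, the decomposition \cite{mashi} and the nuclear norm \cite{kivva} can be computed up to rank about $d^{3/2}$.
Exact decompositions are generically unique below the generic rank, with few exceptions \cite{chiantini}.
These results do not bound the distance to tensors of smaller rank whose components may be arbitrarily large. We know of no earlier sharp bound on this distance beyond the range of flattenings.

\section{Setup}

\textbf{Inputs and activation function:}
The input is $x\sim\N(0,I_d)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the Euclidean (Frobenius) norm of a vector, matrix or tensor.
The activation $\sigma$ is a fixed measurable function of at most polynomial growth. We expand it in orthonormal Hermite polynomials and write
\[
\sigma=\sum_{m\ge0}\hs_m h_m,\qquad E_\ell=\sum_{m>\ell}\hs_m^2 .
\]

\textbf{Random teacher network:}
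The target function is
\[
f^*(x)=\sum_{j=1}^k s_jb_j\,\sigma(v_j\cdot x),\qquad v_j=\frac{g_j}{\|g_j\|},\qquad g_j\sim\N(0,\Sigma).
\]
The magnitudes $b_1\ge\dots\ge b_k>0$ are deterministic, the signs $s_j$ are uniform on $\{\pm1\}$, and all $s_j$ and $g_j$ are independent.
For real $t\ge0$ we put
\[
\tau(t)=\sum_{j>t}b_j^2 .
\]

\begin{assumption}\label{ass:poly}
Throughout, there is a fixed integer $K\ge1$ such that $k\le d^K$, $b_1/b_k\le d^K$, and $\Sigma$ has condition number at most $K$.
\end{assumption}

For $\Sigma=I_d$ the incoming vectors are uniform on the sphere.
A general $\Sigma$ covers non-isotropic inputs. Indeed, if the inputs have covariance $\Sigma$ and the incoming vectors have uniform directions and unit pre-activation variance, then whitening gives the model above.
If $\sigma$ is odd, the signs can be absorbed into the $v_j$. Teachers with erf or tanh activation and positive outgoing weights are therefore included.

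\textbf{Optimal loss:}
We compare two classes of students:
\[
L^*(n)=\inf_{a_i,\,w_i}\Big\|\sum_{i=1}^n a_i\sigma(w_i\cdot x)-f^*\Big\|^2,\qquad
\Lr(n)=\inf_{\phi_i,\,\|w_i\|=1}\Big\|\sum_{i=1}^n\phi_i(w_i\cdot x)-f^*\Big\|^2 .
\]
In the second class, which we call \emph{ridge sums} of width $n$, each $\phi_i$ is any function that is square integrable under $\N(0,1)$.
It contains networks with biases and with other activation functions. In particular $\Lr(n)\le L^*(n)$.

\textbf{Asymptotics:}
We let $d\to\infty$, and $n$, $k$, $b$, $\Sigma$ may depend on $d$.
``With high probability'' (w.h.p.) means with probability tending to one over the teacher.
Constants $C,c>0$ may depend on $K$, $\sigma$ and the fixed degrees under discussion.

\section{Foundations \& Tensor Formulation}

The Hermite expansion identifies a function $f\in L^2$ with a sequence of symmetric tensors $f_m\in(\R^d)^{\otimes m}$.
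It is an isometry, and for a unit vector $w$ it sends $h_m(w\cdot x)$ to $w^{\otimes m}$.
We write $f_{\le\ell}$ and $f_{>\ell}$ for the parts of $f$ of degree at most $\ell$ and above $\ell$.
If $f$ is a ridge sum and $\hat\phi_{i,m}$ are the Hermite coefficients of $\phi_i$, then
\begin{equation}\label{eq:hermite}
\|f-f^*\|^2=\sum_{m\ge0}\|f_m-\hs_mT_m\|^2,\qquad
f_m=\sum_{i=1}^n\hat\phi_{i,m}w_i^{\otimes m},\qquad
T_m=\sum_{j=1}^ks_jb_jv_j^{\otimes m}.
\end{equation}
A tensor has \emph{rank} at most $n$ if it is a sum of $n$ products $z^1\otimes\dots\otimes z^m$.
In each degree, the student thus approximates $\hs_mT_m$ by a tensor of rank at most $n$.
We first record the cost of dropping the small terms.

\begin{lemma}\label{lem:tail}
Let $(\alpha_m)_{m\ge1}$ be non-negative with finite sum $\alpha>0$, and let $t<k$. Then
$\sum_{m\ge1}\alpha_m\|\sum_{j>t}s_jb_jv_j^{\otimes m}\|^2=(1+o(1))\,\alpha\,\tau(t)$ in probability.
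\end{lemma}

\begin{proof}
The diagonal terms sum to $\alpha\tau(t)$. Because the signs are independent, the sum of the other terms has second moment at most
$2\alpha^2\tau(t)^2\,\E(v_1\cdot v_2)^2=o(\alpha^2\tau(t)^2)$.
\end{proof}

The next theorem says that no tensor of slightly smaller rank does appreciably better.

\begin{theorem}\label{thm:tensor}
Fix $m\ge2$ and $\delta\in(0,1)$, and let $1\le n\le d^{m-1}/\log^{3m}d$.
W.h.p., every tensor $S$ of rank at most $n$ satisfies
\[
\|T_m-S\|^2\ge(1-\delta)\,\tau\big((1+\delta)n\big).
\]
More generally, let $\mathcal F$ be a deterministic set of $e^{o(nd)}$ tensors of norm at most $d^{O(1)}b_1$. Then w.h.p.\ the same bound holds for $\|T_m-F-S\|^2$, for all $F\in\mathcal F$ and all such $S$.
Both statements also hold for any deterministic choice of the signs $s_j$.
\end{theorem}

Every tensor has rank at most $d^{m-1}$, so only the logarithmic factor in the range of $n$ can be improved.

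\textit{Proof Sketch.}
Take $m=3$ and view $T_3$ as a $d\times d^2$ matrix.
The rows of $S$ lie in a subspace spanned by $n$ product vectors.
Suppose the rows of $T_3$ were independent samples and the subspace were chosen before seeing them. Then the principal subspace of their covariance would be best, and it leaves an error of about $\tau(n)$.
The difficulty is overfitting. The subspace has of order $nd$ parameters, and a fixed subspace beats the bound with probability $e^{-cnd}$ at best. The two exponents have the same order, so a union bound cannot give the sharp constant.

We therefore cut the tensor into disjoint blocks of shape about $d\times d'\times d'$, with $d'=d/\log^2d$.
Each block of $S$ still has rank at most $n$, and each block of $T_3$ still has about $d$ rows. But the subspace now has only $O(nd')$ parameters, so the union bound succeeds.
The blocks carry all but a vanishing fraction of the tensor, and their errors add. The full proof is in Appendix~\ref{app:tensor}.

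\begin{remark}\label{rem:strassen}
Pairwise separation of the $v_j$ cannot replace randomness.
Let $N$ be a power of two and consider the cubic form $\tr(XYZ)$ in three $N\times N$ matrices, so that $d=3N^2$.
Each of its $N^3$ monomials is a signed sum of four cubes with directions $(1,\pm1,\pm1)/\sqrt3$.
This gives a teacher with $\sigma=h_3$, with $k=4N^3\asymp d^{3/2}$ weights of equal magnitude, and with $|v_j\cdot v_l|\le1/3$ for $j\ne l$.
Strassen's algorithm \cite{strassen} gives a student with zero loss and only $4N^{\log_27}=o(k)$ neurons.
\end{remark}

\section{Copy-Average Students}

In \cite{simsek}, the erf neuron that averages many teacher neurons has a small incoming vector and a large outgoing weight. It is almost linear, and it reproduces the degree-one part of the neurons it replaces.
The following deterministic statement does the same job in every degree and for every activation function.

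\begin{proposition}\label{prop:average}
Fix $\ell\ge1$ and let $d\ge3$. Let $g=\sum_jc_j\sigma(v_j\cdot x)$ be any finite network with unit incoming vectors. Put
$G_m=\sum_jc_jv_j^{\otimes m}$ and $\kappa=\|G_\ell\|+\|G_{\ell-1}\|$.
For every $N\ge1$ there is a network $\bar g=\sum_{i=1}^Na_i\sigma(w_i\cdot x)$ with unit incoming vectors such that
\[
\|g-\bar g\|\le\|g_{>\ell}\|+C\kappa\Bigg(\sqrt{\frac{d^{\ell-1}\log^{4\ell}d}{N}}+\frac1d\Bigg).
\]
\end{proposition}

The network $\bar g$ depends on $g$ only through the two weighted sums $G_\ell$ and $G_{\ell-1}$, and we call it a \emph{degree-$\ell$ average} of $g$.
To construct it, we represent these two tensors by a signed measure of small total mass on the sphere, filter out the high harmonics of that measure, and sample neurons from the result (Appendix~\ref{app:average}).

A \emph{copy-average student} consists of copies of the $n-N$ largest teacher neurons and an $N$-neuron average of all the others.

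\section{Approximation Error of Under-parameterized Networks}

In this section we fix $\ell\ge1$ with $E_\ell>0$, and we let $m_*$ be the smallest degree $m>\ell$ with $\hs_m\ne0$.
We consider student widths $n<k$ in the range
\begin{equation}\label{eq:window}
d^{\ell-1}\log^{5\ell}d\;\le\;n\;\le\;d^{m_*-1}/\log^{3m_*}d .
\end{equation}
If $\sigma$ is not a polynomial, these ranges cover all polynomial widths except for polylogarithmic windows around integer powers of $d$.

\subsection{The Optimal Loss}

\begin{theorem}\label{thm:main}
Assume Eq.~\ref{eq:window} and fix $\delta\in(0,1)$. W.h.p.,
\[
(1-\delta)\,E_\ell\,\tau\big((1+\delta)n\big)\;\le\;\Lr(n)\;\le\;L^*(n)\;\le\;(1+\delta)\,E_\ell\,\tau\big((1-\delta)n\big).
\]
The upper bound is achieved by a copy-average student.
\end{theorem}

\begin{proof}
For the lower bound, choose a fixed $m_1$ with $\sum_{\ell<m\le m_1}\hs_m^2\ge(1-\delta/2)E_\ell$.
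Every $m\in(\ell,m_1]$ with $\hs_m\ne0$ satisfies $m\ge m_*\ge2$, so $n\le d^{m-1}/\log^{3m}d$ for large $d$.
Apply Theorem~\ref{thm:tensor} with $\delta/2$ to $S=f_m/\hs_m$ in each of these finitely many degrees, and add the bounds using Eq.~\ref{eq:hermite}.

For the upper bound, copy the teacher neurons with $j\le(1-\delta)n$, and let $g$ be the sum of the others. This leaves $N\ge\delta n$ student neurons.
Write $\tau_0=\tau((1-\delta)n)$.
Lemma~\ref{lem:tail} gives $\|g_{>\ell}\|^2=(1+o(1))E_\ell\tau_0$.
The random signs give $\E\|G_m\|^2=\tau_0$ for every $m\ge0$, so $\kappa^2\le\tau_0\sqrt{\log d}$ w.h.p.
By Eq.~\ref{eq:window} we have $d^{\ell-1}\log^{4\ell}d/N\le1/(\delta\log d)$.
The second term in Proposition~\ref{prop:average} is therefore $o(\sqrt{\tau_0})$, and the claim follows.
\end{proof}

Since $\delta$ is arbitrary, the two bounds agree for regular weight profiles.

\begin{corollary}\label{cor:laws}
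Assume Eq.~\ref{eq:window}. The following hold in probability, and also with $\Lr$ in place of $L^*$.
\begin{enumerate}
\item[(i)] If $b_j=1$ for all $j$ and $\limsup n/k<1$, then $L^*(n)=(1+o(1))\,E_\ell\,(k-n)$.
\item[(ii)] If $b_j=j^{-\alpha}$ with fixed $\alpha>1/2$ and $k/n\to\infty$, then $L^*(n)=(1+o(1))\,E_\ell\,n^{1-2\alpha}/(2\alpha-1)$.
\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering
\caption{Optimal loss per unit of $\tau(n)$. The symbol $\ll$ hides the logarithms in Eq.~\ref{eq:window}. The last column is the loss of keeping the $n$ largest neurons and deleting the rest, in expectation over the signs.}
\label{tab:values}
\medskip
\begin{tabular}{lllll}
\toprule
activation & student width & $\ell$ & optimal loss $E_\ell$ & pruning\\
\midrule
$\mathrm{erf}(t/\sqrt2)$ & $1\ll n\ll d^2$ & 1 & $\frac13-\frac1\pi\approx0.0150$ & $1/3$\\[2pt]
 & $d^2\ll n\ll d^4$ & 3 & $\frac13-\frac{25}{24\pi}\approx0.0018$ & $1/3$\\[2pt]
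ReLU & $1\ll n\ll d$ & 1 & $\frac14-\frac1{2\pi}\approx0.0908$ & $1/2$\\[2pt]
 & $d\ll n\ll d^3$ & 2 & $\frac14-\frac3{4\pi}\approx0.0113$ & $1/2$\\[2pt]
 & $d^3\ll n\ll d^5$ & 4 & $\frac14-\frac{37}{48\pi}\approx0.0046$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} lists the first values of $E_\ell$.
For large $k-n$, the formula conjectured in \cite{simsek} for orthonormal erf teachers has leading term $(\frac13-\frac1\pi)(k-n)$.
For random teachers, this term remains correct until $n$ is close to $d^2$, far beyond the widths at which orthogonality is possible. It then drops by a factor of about $8.5$.
The location of the drop is set by $n$ and $d$, and does not depend on the compression ratio $n/k$.

\subsection{The Optimal Students}

Theorem~\ref{thm:main} leaves open whether students of a quite different form reach the same loss.
Some condition is needed to rule this out. If $b_j=1$ and $k/n\to\infty$, averaging alone is optimal to leading order. We assume
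\begin{equation}\label{eq:regular}
\tau(n/2)\le K\,n\,b_n^2 .
\end{equation}
For a suitable $K$, this holds for equal weights with $k=O(n)$, and for $b_j=j^{-\alpha}$ with $\alpha>1/2$.

\begin{theorem}\label{thm:copy}
Assume Eqs.~\ref{eq:window} and \ref{eq:regular}, and assume that $\sigma$ is not a polynomial.
Fix any degree $M>\max(\ell,30K+15)$ with $\hs_M\ne0$.
For every $\eta\in(0,1)$ there is an $\eps>0$ such that w.h.p.\ the following holds.
Every ridge sum $f=\sum_{i=1}^n\phi_i(w_i\cdot x)$ with $\|f-f^*\|^2\le L^*(n)+\eps nb_n^2$ has these two properties.
\begin{enumerate}
\item[(i)] \emph{It averages:} $\|f_{\le\ell}-f^*_{\le\ell}\|^2\le\eta\,nb_n^2$.
\item[(ii)] \emph{It copies:} at least $(1-\eta)n$ of its neurons $i$ can be matched to distinct teacher neurons $j$ so that, after possibly replacing $(w_i,\phi_i(t))$ by $(-w_i,\phi_i(-t))$,
\[
\|w_i-v_j\|\le\eta,\qquad b_j\ge(1-\eta)b_n,\qquad\big|\hat\phi_{i,M}/\hs_M-s_jb_j\big|\le\eta\,b_j .
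\]
\end{enumerate}
\end{theorem}

For a ReLU neuron $a\sigma(w\cdot x)$, the ratio $\hat\phi_{i,M}/\hs_M$ is its amplitude $a\|w\|$.
For an erf neuron it is $a\,(2\|w\|^2/(1+\|w\|^2))^{M/2}$, so applying the theorem with two values of $M$ determines both $a$ and $\|w\|$.
The theorem permits two ways of averaging: by a few dedicated neurons, or by small perturbations of the copies. Both appear in the experiments of \cite{simsek}.

\textit{Proof Sketch.}
Because of cancellations, the span of the student's features could contain a teacher feature although no single student neuron is near it.
To exclude this, we choose a random subset $I$ of student neurons and let $\pi_j(I)$ be the fraction of the $j$-th teacher feature that lies in their span.
Near-optimality forces $\sum_j\Var\pi_j$ to be about $n/4$.
Adding one neuron raises the dimension of the span by at most one, which bounds the total influence of the functions $\pi_j$.
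Together these facts make the Poincar\'e inequality on the Boolean cube nearly tight, and so most of the relevant $\pi_j$ depend on a single student neuron. See Appendix~\ref{app:copy}.

\subsection{Deep Students}

A shallow student of width $n$ has about $nd$ parameters. The lower bound of Theorem~\ref{thm:main} also applies to deep students with slightly fewer parameters.

\begin{corollary}\label{cor:deep}
Assume Eq.~\ref{eq:window} and fix $\delta\in(0,1)$. For each $d$, fix a feedforward ReLU architecture with $P$ parameters and $\Lambda$ layers, where $P\Lambda\le nd/\log^3d$.
W.h.p., every choice of its parameters has loss at least $(1-\delta)E_\ell\,\tau((1+\delta)n)$.
\end{corollary}

The proof is in Appendix~\ref{app:deep}.

\section{Conclusion \& Future Directions}

For random teachers of polynomial width, copying and averaging is asymptotically optimal among all shallow students.
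The activation function enters the optimal loss only through the Hermite tail $E_\ell$, and the outgoing weights only through $\tau(n)$.
Each time the width passes a power of $d$, a vanishing fraction of the neurons suffices to average one more degree.

Our results have three limits.
First, they hold to leading order. They do not resolve the cost of a single neuron, so they do not decide the exact finite-size formula conjectured in \cite{simsek}.
Second, they leave out the windows in which the loss drops, such as $n\asymp d$ for ReLU. There we expect copying and averaging to compete for comparable numbers of neurons.
Third, for activations that are not odd, the upper bound uses the random signs. With positive weights the lower bound still holds, but the teacher has a large radial component that the student must also fit.

Finally, our student is built from the teacher's weights. It would be interesting to know at which widths gradient descent reaches the loss in Eq.~\ref{eq:law} from input-output data alone.

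\appendix

\section{Standard Tools}

We use the following known results.
\begin{enumerate}
\item[(T1)] \emph{Gaussian concentration.} If $X$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Var X\le\lambda^2$ and $\Pr(|X-\E X|\ge t)\le2e^{-t^2/(2\lambda^2)}$.
\item[(T2)] \emph{Sums of random matrices} \cite{tropp}. Independent positive semidefinite $p\times p$ matrices $X_j$ satisfy, with an absolute constant $C$,
\[
\E\Big\|\sum_jX_j\Big\|_\op\le2\Big\|\sum_j\E X_j\Big\|_\op+C\log(2p)\,\E\max_j\|X_j\|_\op .
\]
\item[(T3)] \emph{Sign patterns} \cite{warren,goldberg}. A list of $r$ real polynomials of degree at most $\Delta$ in $p\le r$ variables takes at most $(8e\Delta r/p)^p$ sign vectors in $\{-1,0,1\}^r$.
\item[(T4)] \emph{Covering numbers of networks.} A ReLU architecture with $P\ge2$ parameters and $\Lambda$ layers has pseudo-dimension $O(P\Lambda\log P)$ \cite{bartlett}. A class of $[-H,H]$-valued functions of pseudo-dimension $V\ge1$ has a $\theta$-net of size $(2H/\theta)^{O(V)}$ in $L^2$ of any probability measure, for $0<\theta\le H$ \cite{haussler}.
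\end{enumerate}
By rotating and rescaling, we assume from now on that $\Sigma$ is diagonal, $\tr\Sigma=1$ and $b_1=1$.
The diagonal entries of $\Sigma$ then lie in $[1/(Kd),K/d]$, and $b_k\ge d^{-K}$.
By (T1) and a union bound, w.h.p.
\begin{equation}\label{eq:typical}
\min_j\|g_j\|\ge\tfrac12,\qquad\max_{j\ne l}|v_j\cdot v_l|\le d^{-1/3}.
\end{equation}

\section{Low-Rank Approximation of Random Tensors}\label{app:tensor}

In this section we prove Theorem~\ref{thm:tensor}. We treat the signs $s_j$ as fixed.
Put $n'=\lfloor(1+\delta)n\rfloor$ and $\tau'=\tau(n')=\tau((1+\delta)n)$. We may assume $\tau'>0$, so that $\tau'\ge d^{-2K}$.

\subsection{Unbalanced Blocks}

Partition $[d]$ into $R=\lceil\log^2d\rceil$ cells of size $\lfloor d/R\rfloor$ or $\lceil d/R\rceil$.
For an ordered tuple $(I_1,\dots,I_{m-1})$ of distinct cells, let $I_0$ be the complement of their union. Define a block and its weight by
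\[
B=I_0\times I_1\times\dots\times I_{m-1},\qquad p_B=\prod_{a=1}^{m-1}\tr\Sigma_{I_a},
\]
where $\Sigma_I$ is the restriction of $\Sigma$ to the coordinates in $I$.
Different blocks are disjoint subsets of $[d]^m$.
The sum of the $p_B$ is the probability that $m-1$ cells, drawn independently with probabilities $\tr\Sigma_I\le2K/R$, are distinct. Hence
\begin{equation}\label{eq:mass}
1-O(1/R)\le\sum_Bp_B\le1 .
\end{equation}

Fix a block $B$. All estimates below are uniform in $B$. Superscripts denote restriction to a set of indices. Define
\[
\xi_j=\frac{g_j^{I_0}}{\max(\|g_j\|,\frac12)^m},\qquad
y_j=p_B^{-1/2}\,g_j^{I_1}\otimes\dots\otimes g_j^{I_{m-1}}\in\R^D,\qquad D=\prod_{a=1}^{m-1}|I_a| .
\]
Let $\Xi$ be the matrix with columns $\xi_j$, and let $W$ be the matrix with rows $s_jb_jy_j^\top$.
On the event in Eq.~\ref{eq:typical}, the block of $T_m$, viewed as an $|I_0|\times D$ matrix, is
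\begin{equation}\label{eq:block}
T_m^B=\sqrt{p_B}\;\Xi W .
\end{equation}
Since $D\asymp(d/\log^2d)^{m-1}$, the hypothesis on $n$ gives
\begin{equation}\label{eq:room}
n\log^md\,/\,D=O(\log^{-2}d).
\end{equation}

\subsection{The Row Covariance}

\begin{lemma}\label{lem:spectrum}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma=W^\top W=\sum_jb_j^2y_jy_j^\top$.
For every fixed $\eta>0$, w.h.p.\ $\sum_{i>n'}\lambda_i\ge(1-\eta)\tau'$.
\end{lemma}

\begin{proof}
\emph{Moments.}
Let $I$ be a cell and $q=\lceil\log d\rceil$.
The Gaussian quadratic form $g_j^I\cdot g_l^I/\tr\Sigma_I$ has mean $1$ if $j=l$ and mean $0$ otherwise. Its $L^q$ distance from its mean is $O(\sqrt{q/|I|})$.
The inner product $y_j\cdot y_l$ is a product of $m-1$ independent forms of this kind. As $k^{2/q}=O(1)$, we obtain
\begin{equation}\label{eq:moments}
\E\max_j\big|\|y_j\|^2-1\big|=o(1),\qquad\E\max_{j\ne l}(y_j\cdot y_l)^2\le\frac{C\log^{m-1}d}{D}.
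\end{equation}
Also, $\E\,y_jy_j^\top=\bigotimes_{a\ge1}(\Sigma_{I_a}/\tr\Sigma_{I_a})\preceq(C/D)\,\Id$.

\emph{Small groups are nearly orthonormal.}
This step follows the decoupling argument for matrices with independent columns in \cite{vershynin}.
Let $N=n'\lceil\log d\rceil$, so that $N\log^md/D=o(1)$ by Eq.~\ref{eq:room}.
Let $J$ be a set of at most $N$ indices, and let $Y$ have columns $y_j$, $j\in J$.
By (T2), $\E\|Y\|_\op^2\le C\log d$.

Split $J$ into two parts, with matrices $Y_1$ and $Y_2$. Condition on $Y_2$, and apply (T2) to the matrices $Y_2^\top y_jy_j^\top Y_2$ for $j$ in the first part. This gives
\[
\E\|Y_2^\top Y_1\|_\op^2\le\frac{CN}{D}\,\E\|Y\|_\op^2+CN\log d\;\E\max_{j\ne l}(y_j\cdot y_l)^2\le\frac{CN\log^md}{D}=o(1).
\]
The off-diagonal part of $Y^\top Y$ is four times the average, over all splits, of $Y_2^\top Y_1$ padded with zeros.
The diagonal is controlled by Eq.~\ref{eq:moments}. Hence
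\begin{equation}\label{eq:gram}
\E\|Y^\top Y-\Id\|_\op=o(1),\quad\text{uniformly in }J.
\end{equation}

\emph{Summing over groups.}
Divide $[k]$ into consecutive groups $J_0,J_1,\dots$ of size $N$, the last possibly smaller.
Let $e_t$ be the norm in Eq.~\ref{eq:gram} for $J_t$. Let $\tau_t$ be the sum of $b_j^2$ over $J_t$ with its first $n'$ indices omitted.
The non-zero eigenvalues of $\Gamma_t=\sum_{j\in J_t}b_j^2y_jy_j^\top$ are those of
\[
\diag(b_j)\,Y^\top Y\diag(b_j)\succeq(1-e_t)\diag(b_j^2).
\]
So $\tr((\Id-P)\Gamma_t)\ge(1-e_t)\tau_t$ for every orthogonal projector $P$ of rank $n'$.
Taking $P$ to project on the top $n'$ eigenvectors of $\Gamma$ yields $\sum_{i>n'}\lambda_i\ge\sum_t(1-e_t)\tau_t$.

For $t\ge1$, each omitted $b_j^2$ of $J_t$ is at most $\tau_{t-1}/(N-n')$. Therefore
\[
\tau'\le\Big(1+\frac{n'}{N-n'}\Big)\sum_t\tau_t=(1+o(1))\sum_t\tau_t .
\]
Finally, $\E\sum_te_t\tau_t=o(\sum_t\tau_t)$ by Eq.~\ref{eq:gram}, and Markov's inequality completes the proof.
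\end{proof}

\subsection{Counting the Student's Subspaces}

Let $\mathcal P$ be the set of orthogonal projectors of $\R^D$ onto subspaces spanned by at most $n$ product vectors $z^1\otimes\dots\otimes z^{m-1}$, where $z^a\in\R^{I_a}$.
The projector is not a continuous function of these vectors, so we cover $\mathcal P$ algebraically.

\begin{lemma}\label{lem:net}
For every fixed $A\ge1$, there is a $d^{-A}$-net $\mathcal P_0\subset\mathcal P$ in Frobenius norm with $\log|\mathcal P_0|=O(nd/\log d)$.
\end{lemma}

\begin{proof}
A non-zero $P\in\mathcal P$ of rank $r\le n$ has the form
\[
P=\frac{Z\,\mathrm{adj}(Z^\top Z)\,Z^\top}{\det(Z^\top Z)},
\]
where $Z$ has $r$ linearly independent product columns.
The denominator is positive. It and the entries of the numerator are polynomials of degree at most $2mn$ in at most $mn\lceil d/R\rceil$ real variables.

Let $\theta=d^{-A}/D$. For each entry $(a,a')$ and each $t\in\theta\mathbb Z\cap[-1,1]$, the sign of $P_{aa'}-t$ is the sign of a polynomial of degree at most $2mn$.
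There are $d^{O(1)}$ such polynomials, and for large $d$ they outnumber the variables.
By (T3), they take at most $\exp(O(n(d/R)\log d))$ sign vectors.
Two projectors with the same sign vector differ by at most $\theta$ in each entry, hence by at most $d^{-A}$ in norm.
Take one projector for each $r$ and each sign vector that occurs, and add $P=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}}

The first statement is the case $\mathcal F=\{0\}$ of the second. Let $\eta=\delta/5$ and fix a block $B$.

\emph{Conditioning.}
Condition on the coordinates of all $g_j$ outside $I_0$. This fixes $W$.
W.h.p., the conclusion of Lemma~\ref{lem:spectrum} holds, and for all $j$ we have $\|y_j\|\le2$ and $\|g_j^{[d]\setminus I_0}\|^2\le C/R$. Assume that this is the case.
The vectors $\xi_j$ are then independent and symmetric, with $\|\xi_j\|\le2^{m}$ and $\E\|\xi_j\|^2=1+o(1)$ uniformly in $j$.
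The map $g\mapsto g/\max(\|g\|,\frac12)^m$ is $C$-Lipschitz. So each $\xi_j$ is a $(C/\sqrt d)$-Lipschitz function of a standard Gaussian vector.

\emph{One subspace.}
Fix $P\in\mathcal P$ and $F\in\mathcal F$. Put $Q=\Id-P$, $F'=F^B/\sqrt{p_B}$ and $\beta=\lambda_{n'+1}>0$.
By interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $Q\Gamma Q$ satisfy $\mu_i\ge\lambda_{i+n}$.
We cap them at $\beta$. Let $U$ have the eigenvectors of $Q\Gamma Q$ and the eigenvalues $\min(1,\sqrt{\beta/\mu_i})$, read as $1$ when $\mu_i=0$. Set $V=WQU$.
Then $V^\top V$ has eigenvalues $\min(\mu_i,\beta)$. Since $n'+1-n\ge\delta n$, we get
\begin{equation}\label{eq:V}
\|V\|_\op^2\le\beta,\qquad\|V\|^2\ge\sum_{i>n}\min(\lambda_i,\beta)\ge\max\big(\delta n\beta,\ (1-\eta)\tau'\big).
\end{equation}
As $U$ is a contraction,
\[
\|(\Xi W-F')Q\|\ge X:=\|\Xi V-F'QU\| .
\]
The columns of $\Xi$ are independent and centered, so $\E X^2\ge\E\|\Xi V\|^2=(1+o(1))\|V\|^2$.
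Moreover, $X$ is a $C\sqrt{\beta/d}$-Lipschitz function of a standard Gaussian vector.
By (T1) and Eq.~\ref{eq:V}, $\Var X=o(\|V\|^2)$, and so $\E X\ge(1-o(1))\|V\|$. Using (T1) again,
\begin{equation}\label{eq:one}
\Pr\big(X\le(1-\eta)\|V\|\big)\le2\exp\big(-c\eta^2d\,\|V\|^2/\beta\big)\le2\exp(-c\eta^2\delta\,nd).
\end{equation}

\emph{All subspaces.}
We have $\|\Xi W-F'\|\le d^{O(1)}$ and $\tau'\ge d^{-2K}$. Hence we can fix $A$ so that $d^{-A}\|\Xi W-F'\|=o(\sqrt{\tau'})$ for all $F\in\mathcal F$.
By Lemma~\ref{lem:net}, the set $\mathcal P_0\times\mathcal F$ has $e^{o(nd)}$ elements.
Take a union bound in Eq.~\ref{eq:one} over this set, and then pass from $\mathcal P_0$ to $\mathcal P$. W.h.p.,
\begin{equation}\label{eq:good}
\|(\Xi W-F')(\Id-P)\|\ge(1-\eta)^2\sqrt{\tau'}\qquad\text{for all }P\in\mathcal P,\ F\in\mathcal F.
\end{equation}

\emph{All blocks.}
Call a block good if Eq.~\ref{eq:good} holds for it.
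Each block is good with probability $1-o(1)$, uniformly in the block. By Eq.~\ref{eq:mass} and Markov's inequality, the good blocks have total weight at least $1-\eta$ w.h.p.

Now let $S$ be any tensor of rank at most $n$. The rows of the matrix $S^B$ lie in the span of at most $n$ product vectors, so $S^B(\Id-P)=0$ for some $P\in\mathcal P$.
On a good block, Eqs.~\ref{eq:block} and \ref{eq:good} therefore give
\[
\|(T_m-F-S)^B\|^2\ge\|(T_m^B-F^B)(\Id-P)\|^2\ge(1-\eta)^4\,p_B\,\tau' .
\]
The blocks are disjoint, so $\|T_m-F-S\|^2\ge(1-\eta)^5\tau'\ge(1-\delta)\tau'$. \qed

\section{Construction of the Average}\label{app:average}

In this section we prove Proposition~\ref{prop:average}.
For a signed measure $\nu$ on the unit sphere, let $|\nu|$ be its total variation norm and let $f_\nu(x)=\int\sigma(u\cdot x)\,d\nu(u)$. Then $\|f_\nu\|\le\|\sigma\|\,|\nu|$.

\emph{Matching moments.}
Let $m\ge1$. Splitting $G_m$ into its $d^{m-1}$ fibers writes it as a sum of rank-one tensors. By Cauchy--Schwarz, their norms add up to at most $d^{(m-1)/2}\|G_m\|$.
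Symmetrize each term with the polarization identity
\[
\mathrm{Sym}(u_1\otimes\dots\otimes u_m)=\frac1{2^mm!}\sum_{e\in\{\pm1\}^m}e_1\cdots e_m\Big(\sum_ae_au_a\Big)^{\otimes m},
\]
applied to unit vectors $u_a$. Since $G_m$ is symmetric, we obtain a measure $\nu_m$ with
\[
\int u^{\otimes m}\,d\nu_m=G_m,\qquad|\nu_m|\le Cd^{(m-1)/2}\|G_m\|.
\]
For $m=0$, let $\nu_0$ be a point mass of weight $G_0$.
Replacing $\nu_m$ by its even or odd part under $u\mapsto-u$, according to the parity of $m$, we may assume that its moments of the other parity vanish.

Set $\nu=\nu_\ell+\nu_{\ell-1}$. Its moments of orders $\ell$ and $\ell-1$ are $G_\ell$ and $G_{\ell-1}$, and $|\nu|\le Cd^{(\ell-1)/2}\kappa$.
On the sphere, all lower moments are traces of these two. Hence $\nu$ and $\sum_jc_j\delta_{v_j}$ give the same integral to every polynomial of degree at most $\ell$.

\emph{Filtering.}
Let $\Pi_p$ be the orthogonal projection of $L^2$ onto the functions whose restriction to each sphere centered at the origin is a spherical harmonic of degree $p$.
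By the Funk--Hecke formula, the image of $\sigma(u\cdot x)$ under $\Pi_p$ has the form $\psi_p(\|x\|)\,Z_p(u\cdot x/\|x\|)$, where $Z_p$ is the zonal harmonic.
This is also a spherical harmonic of degree $p$ in the variable $u$. In particular,
\[
\Pi_pf_\nu=\Pi_pg\qquad\text{for }p\le\ell .
\]
For $|t|<1$, let $\nu^t$ be the image of $\nu$ under the Poisson kernel $(1-t^2)/\|u'-tu\|^d$.
This kernel is a probability density in $u'$, and it multiplies harmonics of degree $p$ by $t^p$. Therefore
\[
|\nu^t|\le|\nu|,\qquad f_{\nu^t}=\sum_{p\ge0}t^p\,\Pi_pf_\nu .
\]

We isolate the low degrees by mixing values of $t$, as in Pisier's logarithmic bound on the $K$-convexity constant \cite{pisier}.
Let $r=\lceil(\ell+2)\log_2d\rceil$. On polynomials $q$ of degree at most $r$, with the supremum norm on $[-\frac12,\frac12]$, Markov's inequality for derivatives reads $\|q'\|_\infty\le2r^2\|q\|_\infty$.
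So the functional $q\mapsto\sum_{p\le\ell}q^{(p)}(0)/p!$ has norm at most $Cr^{2\ell}$.
By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\omega$ on $[-\frac12,\frac12]$ with $|\omega|\le Cr^{2\ell}$.
The moment $\int t^p\,d\omega$ equals $1$ for $p\le\ell$ and $0$ for $\ell<p\le r$. For $p>r$ its absolute value is at most $2^{-r}|\omega|$.
The measure $\nu'=\int\nu^t\,d\omega(t)$ thus satisfies
\[
|\nu'|\le C\kappa\,d^{(\ell-1)/2}\log^{2\ell}d,\qquad
\Big\|f_{\nu'}-\sum_{p\le\ell}\Pi_pg\Big\|\le2^{-r}|\omega|\,\|f_\nu\|\le\frac{C\kappa}{d}.
\]

\emph{Sampling.}
If $\nu'=0$, take $\bar g=0$. Otherwise draw $w_1,\dots,w_N$ independently from the normalized variation measure of $\nu'$. Set $a_i=\pm|\nu'|/N$, with the sign of $\nu'$ at $w_i$.
The resulting network has mean $f_{\nu'}$ and variance at most $\|\sigma\|^2|\nu'|^2/N$. So some draw satisfies $\|\bar g-f_{\nu'}\|\le\|\sigma\|\,|\nu'|/\sqrt N$.

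The range of $\sum_{p\le\ell}\Pi_p$ contains all polynomials of degree at most $\ell$, and in particular $g_{\le\ell}$. Hence $\|g-\sum_{p\le\ell}\Pi_pg\|\le\|g_{>\ell}\|$.
The triangle inequality completes the proof. \qed

\section{Near-Optimal Students Copy}\label{app:copy}

In this section we prove Theorem~\ref{thm:copy}. The number $\eps$ is fixed and small, and $d$ is large in terms of $\eps$. Constants $C$ do not depend on $\eps$ or $\eta$.

\subsection{Reduction to One Degree}

By Eq.~\ref{eq:regular}, $\tau(n)\le Knb_n^2$, and $b_j^2\le4Kb_n^2$ for $j\ge3n/4$.
Thus, for $\delta\le1/4$,
\[
|\tau((1\pm\delta)n)-\tau(n)|\le4K(\delta n+1)b_n^2 .
\]
Note that $n\to\infty$ by Eq.~\ref{eq:window}. Choose $\delta$ small in terms of $\eps$. Apply Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:tensor} in sufficiently many fixed degrees.
W.h.p., $L^*(n)\le E_\ell\tau(n)+\eps nb_n^2$, and every ridge sum $f$ of width $n$ satisfies
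\begin{align*}
\|f_M-\hs_MT_M\|^2&\ge\hs_M^2\tau(n)-\eps nb_n^2,\\
\sum_{m>\ell,\ m\ne M}\|f_m-\hs_mT_m\|^2&\ge(E_\ell-\hs_M^2)\tau(n)-\eps nb_n^2 .
\end{align*}
We work on this event and on the event in Eq.~\ref{eq:typical}. The rest of the proof uses no randomness of the teacher.

Let $f$ be as in the theorem, so that its loss is at most $E_\ell\tau(n)+2\eps nb_n^2$.
Subtracting both inequalities gives $\|f_{\le\ell}-f^*_{\le\ell}\|^2\le4\eps nb_n^2$, which proves (i).
Subtracting only the second gives
\begin{equation}\label{eq:near}
\|S-T_M\|^2\le\tau(n)+C\eps nb_n^2,\qquad\text{where }S=\sum_{i=1}^nc_iw_i^{\otimes M},\quad c_i=\hat\phi_{i,M}/\hs_M .
\end{equation}

Let $q=6K+3$, so that $M-4q\ge q$. By Eq.~\ref{eq:typical},
\[
\theta:=k\max_{j\ne l}|v_j\cdot v_l|^q\le d^{-K-1}\le\eps b_n\le\eps .
\]
For every $r\ge q$, the Gram matrix of the tensors $v_j^{\otimes r}$ has its eigenvalues in $[1-\theta,1+\theta]$.

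\subsection{Spans of Subsets of Neurons}

For $I\subset[n]$, let $P'_I$ be the orthogonal projector onto the span of $\{w_i^{\otimes q}:i\in I\}$. Let $P_I$ be the orthogonal projector onto the span of $\{w_i^{\otimes2q}:i\in I\}$. Define
\[
\rho_j(I)=\|P'_Iv_j^{\otimes q}\|^2,\qquad\pi_j(I)=\|P_Iv_j^{\otimes2q}\|^2 .
\]
The range of $P_I$ lies in the range of $P'_I\otimes P'_I$, and $P'_I$ has rank at most $|I|$. Hence
\begin{equation}\label{eq:rho}
\pi_j\le\rho_j^2\le\rho_j,\qquad\sum_j\rho_j(I)\le(1+\theta)|I| .
\end{equation}
Let $r_i(I)$ be the unit vector in the direction of $(\Id-P_{I\setminus i})w_i^{\otimes2q}$, or zero if this vector vanishes. Then
\begin{equation}\label{eq:delta}
\Delta_{ij}(I):=\pi_j(I\cup i)-\pi_j(I\setminus i)=\langle r_i(I),v_j^{\otimes2q}\rangle^2\in[0,1],\qquad\sum_j\Delta_{ij}(I)\le1+\theta .
\end{equation}

Group the $M$ tensor factors into sets of sizes $2q$, $2q$ and $M-4q$, and consider the orthogonal projector
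\[
\mathcal Q_I=(\Id-P_I)\otimes(\Id-P_{I^c})\otimes\Id .
\]
It annihilates every $w_i^{\otimes M}$, and hence $S$.
Put $u_j=1-(1-\pi_j(I))(1-\pi_j(I^c))\in[0,1]$. The Gram bound in the third group of factors gives
\begin{equation}\label{eq:Q}
\|\mathcal Q_I(S-T_M)\|^2=\|\mathcal Q_IT_M\|^2\ge(1-\theta)\sum_jb_j^2(1-u_j).
\end{equation}
We also have the identity
\[
\sum_jb_j^2(1-u_j)=\tau(n)+\sum_{j\le n}(b_j^2-b_n^2)(1-u_j)+\sum_{j>n}(b_n^2-b_j^2)u_j+b_n^2\Big(n-\sum_ju_j\Big).
\]
The two middle sums are non-negative. By Eq.~\ref{eq:rho}, the last term is at least $-\theta nb_n^2$.
Compare with Eqs.~\ref{eq:near} and \ref{eq:Q}, using $\tau(n)\le Knb_n^2$ and Pythagoras' theorem. For every $I$ we find
\begin{equation}\label{eq:three}
\sum_ju_j\ge n-C\eps n,\qquad
\sum_{j>n}(b_n^2-b_j^2)u_j\le C\eps nb_n^2,\qquad
\|(\Id-\mathcal Q_I)(S-T_M)\|^2\le C\eps nb_n^2 .
\end{equation}

\subsection{The Matching}

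From now on $I$ is a uniformly random subset of $[n]$, and $\E$ refers to $I$.
The first bound in Eq.~\ref{eq:three} gives
\[
2\sum_j\E\pi_j-\sum_j\E[\pi_j(I)\pi_j(I^c)]\ge n-C\eps n .
\]
Eq.~\ref{eq:rho} gives $\sum_j\E\pi_j\le\sum_j\E\rho_j\le(1+\theta)n/2$. Consequently,
\begin{equation}\label{eq:avg}
\sum_j\E\pi_j\ge\frac n2-C\eps n,\qquad
\sum_j\E[\pi_j(I)\pi_j(I^c)]\le C\eps n,\qquad
\sum_j\E(\rho_j-\pi_j)\le C\eps n .
\end{equation}
Since $\pi_j-\pi_j^2\le2(\sqrt{\pi_j}-\pi_j)\le2(\rho_j-\pi_j)$, we also have $\sum_j\E\pi_j^2\ge n/2-C\eps n$.

Expand $\pi_j$ in the Fourier--Walsh basis, with coefficients $\hat\pi_j(A)$ for $A\subset[n]$ \cite{odonnell}. The bounds just proved and Eq.~\ref{eq:delta} give
\begin{align*}
4\sum_j\sum_{|A|\text{ odd}}\hat\pi_j(A)^2&=\sum_j\E\big(\pi_j(I)-\pi_j(I^c)\big)^2\ge n-C\eps n,\\
4\sum_j\sum_A|A|\,\hat\pi_j(A)^2&=\sum_{i,j}\E\Delta_{ij}^2\le(1+\theta)n .
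\end{align*}
Let $p_{ij}=\E\Delta_{ij}$, so that $p_{ij}^2=4\hat\pi_j(\{i\})^2$.
Every $A$ satisfies $\mathbf 1_{|A|=1}\ge\frac32\mathbf 1_{|A|\text{ odd}}-\frac12|A|$. Therefore $\sum_{i,j}p_{ij}^2\ge n-C\eps n$.

Let $j(i)$ be an index that maximizes $p_{ij}$. Since $\sum_jp_{ij}^2\le(1+\theta)p_{i,j(i)}$, we conclude that
\begin{equation}\label{eq:match}
\sum_i(1-p_{i,j(i)})\le C\eps n .
\end{equation}
So the set $\mathcal G=\{i:p_{i,j(i)}\ge3/4\}$ contains all but $C\eps n$ student neurons.
The map $i\mapsto j(i)$ is injective on $\mathcal G$, because $\sum_ip_{ij}^2\le4\Var\pi_j\le1$ for every $j$.

For $i\in\mathcal G$ and $j=j(i)$ we have $\E u_j\ge\E\pi_j\ge p_{ij}/2\ge3/8$.
By the second bound in Eq.~\ref{eq:three}, all but $C\eps n/\eta$ of these indices satisfy $b_j\ge(1-\eta)b_n$.

\subsection{Directions and Amplitudes}

For $i\in\mathcal G$, write $j=j(i)$ and define the test tensor
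\[
t_i(I)=r_i(I)\otimes r_i(I^c)\otimes v_j^{\otimes(M-4q)} .
\]
If $i\in I$, then $r_i(I)$ lies in the range of $P_I$. Otherwise $r_i(I^c)$ lies in the range of $P_{I^c}$. In both cases $\mathcal Q_It_i(I)=0$.
The indices $j(i)$ are distinct, so the Gram matrix of the $t_i(I)$ has norm at most $1+\theta$.
The third bound in Eq.~\ref{eq:three} now gives
\[
\sum_{i\in\mathcal G}\langle S-T_M,t_i(I)\rangle^2\le C\eps nb_n^2 .
\]
We collect all errors of neuron $i$ in the non-negative quantity
\[
D_i(I)=\big(1-\Delta_{ij}(I)\big)+\big(1-\Delta_{ij}(I^c)\big)+\rho_j(I\setminus i)+\langle S-T_M,t_i(I)\rangle^2/b_n^2 .
\]
Since $\pi_j(I\setminus i)\le1-\Delta_{ij}(I)$ and $\rho_j\ge\pi_j$, we have
\[
\E\rho_j(I\setminus i)\le(1-p_{ij})+2\,\E(\rho_j-\pi_j).
\]
Together with Eqs.~\ref{eq:avg} and \ref{eq:match}, this shows $\sum_{i\in\mathcal G}\E D_i\le C\eps n$.
Hence, for all but $C\sqrt\eps\,n$ indices $i\in\mathcal G$, there is a set $I$ with $D_i(I)\le\sqrt\eps$. Fix such an $i$ and such an $I$.

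\emph{Direction.}
The projector $(\Id-P'_{I\setminus i})\otimes\Id$ annihilates the range of $P_{I\setminus i}$.
It therefore maps $r_i(I)$ to a tensor of the form $z\otimes w_i^{\otimes q}$ with $\|z\|\le1$.
Taking the inner product with $v_j^{\otimes2q}$ gives
\[
|w_i\cdot v_j|^q\ge\big|\big\langle r_i(I),\,\big((\Id-P'_{I\setminus i})v_j^{\otimes q}\big)\otimes v_j^{\otimes q}\big\rangle\big|
\ge\sqrt{\Delta_{ij}(I)}-\sqrt{\rho_j(I\setminus i)}\ge1-2\eps^{1/4}.
\]
The sign change allowed in the theorem does not affect $S$, the projectors or the $r_i$. After making it if necessary, we have $\|w_i-v_j\|\le C\eps^{1/8}$.

\emph{Amplitude.}
Put $\gamma=\langle r_i(I),v_j^{\otimes2q}\rangle\langle r_i(I^c),v_j^{\otimes2q}\rangle$, so that $|\gamma|\ge1-\sqrt\eps$.
Every $i'\ne i$ belongs to $I\setminus i$ or to $I^c\setminus i$, so $t_i(I)$ is orthogonal to $w_{i'}^{\otimes M}$. Thus
\[
\langle S,t_i(I)\rangle=c_i\langle w_i^{\otimes M},t_i(I)\rangle=c_i\big(\gamma+O(\eps^{1/8})\big),\qquad
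\big|\langle T_M,t_i(I)\rangle-s_jb_j\gamma\big|\le\theta\le\eps b_n .
\]
The two inner products differ by at most $\eps^{1/4}b_n$. It follows that $|c_i-s_jb_j|\le C\eps^{1/8}(b_j+b_n)$.

In total we have discarded at most $C(\sqrt\eps+\eps/\eta)n$ student neurons, and the others satisfy $b_j\ge(1-\eta)b_n$.
Choosing $\eps$ small in terms of $\eta$ proves (ii). \qed

\section{Deep Students}\label{app:deep}

In this section we prove Corollary~\ref{cor:deep}. We may assume $\tau':=\tau((1+\delta)n)>0$, so that $\tau'\ge d^{-2K}$.

Let $H=d^{3K+1}$, and write $\bar f$ for a function $f$ clipped to $[-H,H]$.
Since $\sigma$ has polynomial growth, $\E(f^*)^4\le Ck^4$. Hence
\[
\|\overline{f^*}-f^*\|\le\frac{(\E(f^*)^4)^{1/2}}{H}\le Cd^{-K-1}.
\]
Clipping is $1$-Lipschitz, so every network $f$ satisfies $\|\bar f-f^*\|\le\|f-f^*\|+Cd^{-K-1}$.

Clipping does not increase the pseudo-dimension. By (T4), the clipped networks have a deterministic $d^{-K-1}$-net in $L^2$, consisting of functions bounded by $H$, whose size is $\exp(O(P\Lambda\log^2d))=e^{o(nd)}$.

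Choose a fixed $m_1$ with $\sum_{\ell<m\le m_1}\hs_m^2\ge(1-\delta/4)E_\ell$.
For each $m\in(\ell,m_1]$ with $\hs_m\ne0$, apply Theorem~\ref{thm:tensor} with $\delta/4$, with $S=0$, and with $\mathcal F=\{\varphi_m/\hs_m:\varphi\text{ in the net}\}$.
Adding the bounds shows that w.h.p.\ every $\varphi$ in the net satisfies $\|\varphi-f^*\|^2\ge(1-\delta/2)E_\ell\tau'$.
For every network $f$ we conclude that
\[
\|f-f^*\|\ge\sqrt{(1-\delta/2)E_\ell\tau'}-Cd^{-K-1}\ge\sqrt{(1-\delta)E_\ell\tau'}
\]
when $d$ is large. \qed

\end{document}
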